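# Unequal Packet Loss Rates Can Make Equal-Split Distributed Detection Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the distributed detection algorithm of Saligrama, Alanyali and Savas, in which each sensor splits its state equally between itself and the neighbors that receive its packet. Losses are independent across links and rounds, and the two directions of a link have the same loss rate. All rates lie in an interval $[p-\delta,p+\delta]\subset[0,1/2]$. We study the number $T$ of rounds needed for MAP-consensus, for the worst rates in this interval and the worst bounded data with a constant decision margin. Equal rates give polynomial delay, whereas any fixed $\delta>0$ allows exponential delay. Up to an additive $O(\log N)$, the largest value of $\log T$ on networks with at most $N$ sensors has order $\delta N/d^2$ for minimum degree $d$, and order $\delta^2N/d^2$ for $d$-regular networks with $d\ge3$. On the square grid it has order $\delta^2\sqrt N$. We also show that on every connected $d$-regular network with fixed $d\ge3$, the delay is at least exponential in $\delta^2$ times the diameter, up to a polynomial factor. Finally, we give a network on which randomly drawn rates make $\log T$ of order $\sqrt N$.

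## 1 Introduction

Message passing in a wireless sensor network has to tolerate lost packets. Saligrama, Alanyali and Savas [12, Section 6.2] proposed a variant of belief propagation for this purpose that needs no knowledge of the loss rates. They proved that it reaches the centralized MAP decision almost surely when the communication graphs are iid and connected on average. Their theorem gives no useful bound on the delay. Simulations on a grid with a common loss rate led them to suggest that the delay degrades gracefully. We determine how far this suggestion can be turned into a guarantee.

The algorithm is a form of push-sum [2, 7], and its mass moves as a random walk on a changing graph. Earlier results on the speed of such processes fall into two groups.

The first group concerns prescribed graph sequences. General upper bounds are exponential or worse [10]. Avin, Koucký and Lotker [1] and Olshevsky and Tsitsiklis [11] showed that exponential delays do occur on suitably scheduled undirected graphs. These are the closest lower bounds to ours, and they rely on coordinating the links over time. Polynomial bounds hold when the degrees, or the stationary distribution, stay fixed [11, 13].

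The second group concerns random sequences. Lamprou, Martin and Spirakis [8] bound cover times when all edges follow the same law. Gerencsér and Gerencsér [5] express the asymptotic rate of ratio consensus through Lyapunov exponents. Gerencsér and Hendrickx [6] treat unacknowledged losses, which destroy mass and bias the limit. In the model of [12] mass is conserved.

We show that exponential delay needs no coordination over time, no dependence between links, and no asymmetry within a link. Arbitrarily small differences between loss rates suffice. The reason is that a link with an above-nominal loss rate moves mass toward the endpoint with fewer functioning links, while a nominal link does not move it back. Alternating the two kinds of link produces a pump. The mechanism is analogous to transport by a nonuniform temperature, described by Büttiker [4] and Landauer [9].

Section 3 reduces the problem to the study of a potential on the sensors. Section 4 shows that loss rates can give this potential a prescribed shape. Section 5 finds the order of the worst-case exponent for three classes of networks, and Section 6 treats random rates.

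In summary, for independent reciprocal losses with rates in $[p-\delta,p+\delta]\subset[0,1/2]$: **(A)** The delay is polynomial if $\delta=0$. **(B)** For fixed $\delta>0$ and fixed degree $d\geq 3$, every family of regular networks whose diameter grows faster than $\log N$ admits rates with superpolynomial delay. **(C)** The worst-case exponents are those of Table 1.

| Networks with at most $N$ sensors | Order of the largest $\log T$ |
|---|---|
| Minimum degree at least $d$ | $\delta N/d^2$ |
| $d$-regular, $d\ge3$ | $\delta^2N/d^2$ |
| Square grid | $\delta^2\sqrt N$ |
| Ring | $0$ |

Table 1: Worst-case delay, up to absolute constant factors and an additive $O(\log N)$.

## 2 Setup

Let $G=(V,E)$ be a connected simple undirected graph with $N\ge2$ sensors, and let $d_v$ be the degree of $v$. In each round, each direction of link $e$ is functional with probability $q_e$, called its reliability. Different links and different rounds are independent. The two directions of a link may have any fixed joint law, so they may fail together or independently.

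Fix $p,\delta\ge0$ with $[p-\delta,p+\delta]\subset[0,1/2]$, and put $q=1-p$. A *profile* is a choice of reliabilities
$$q_e=q-y_e,\qquad |y_e|\le\delta .$$
A link with $y_e=0$ is called *nominal*.

In round $k$ each sensor divides its state equally between itself and the receivers of its packet. Let $B_k(v,w)$ be the fraction passed from $v$ to $w$, and let $\Pi_k=B_1\cdots B_k$. If $u^i$ is the vector of local log-likelihoods of hypothesis $i$, with the prior shared equally among the sensors, then
$$z_k^i=\Pi_k^{\top}u^i .$$
This is algorithm (29) of [12]. Sensor $v$ selects the hypothesis maximizing $z_k^i(v)$, while the MAP hypothesis maximizes $\sum_vu^i(v)$. Thus only the differences $\xi=u^{\rm MAP}-u^j$ matter.

**Definition 2.1 (Delay)** The delay $T$ of a profile is the smallest $k$ such that, for every $\xi\in[-1,1]^V$ with average at least $1/4$,
$$\mathrm{Prob}\{\text{all entries of }\Pi_k^{\top}\xi\text{ are positive}\}\ge1/2 .$$
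We write $T^*(G)$ for the supremum of $T$ over all profiles.

Once all entries are positive they remain so. The margin $1/4$ excludes delays caused by near ties. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 3 The Mean Dynamics

Let $K=\mathbb E B_1$, so that $\mathbb E\Pi_k=K^k$. Put $\omega(s)=(1-s)/(1-qs)$, which lies between $1-s$ and $1$. For a link $e$ at $v$, define
$$a_v=\int_0^1\omega(s)\prod_{e'\ni v}(1-q_{e'}s)\,ds,\qquad
\tau_{v,e}=\frac1{a_v}\int_0^1s\,\omega(s)\prod_{e'\ni v,\ e'\ne e}(1-q_{e'}s)\,ds .$$

**Lemma 3.1** *Let $e=vw$ and $d=d_v$. Then*
$$K(v,w)=a_vq_e(1-y_e\tau_{v,e}),\tag{1}$$
*where*
$$\frac1{d+2}\le a_v\le1,\qquad \frac12\le1-y_e\tau_{v,e}\le3,\qquad0\le\tau_{v,e}\le\frac6d .$$
*For every other link $e'$ at $v$,*
$$\frac1{12(d+2)^2}\le-\frac{\partial\tau_{v,e}}{\partial q_{e'}}\le\frac{43}{d^2}.\tag{2}$$
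*The lower bound in (2) holds for arbitrary reliabilities in $[0,1]$.*

**Proof.** Let $X$ count the functional outgoing links of $v$ other than $e$. Then
$$\frac{K(v,w)}{q_e}=\mathbb E\frac1{2+X}=\int_0^1(1-s)\prod_{e'\ne e}(1-q_{e'}s)\,ds .$$
The identity $1-s=\omega(s)(1-q_es-y_es)$ gives (1).

Each factor $1-q_{e'}s$ lies between $1-s$ and $1-s/2$. Hence the last integral lies in $[\frac1{d+1},\frac2{d+1}]$, and $a_v$ lies in $[\frac1{d+2},\frac2{d+1}]$. Also $a_v\tau_{v,e}\le4/(d(d+1))$. These estimates give the three bounds.

For (2), let $s$ be a random variable with density $a_v^{-1}\omega(s)\prod_{e'\ni v}(1-q_{e'}s)$. Differentiation gives
$$-\frac{\partial\tau_{v,e}}{\partial q_{e'}}=\mathrm{Cov}\Big(\frac s{1-q_es},\frac s{1-q_{e'}s}\Big).$$
Both functions have slope at least one, so the covariance is at least $\mathrm{Var}(s)$. For any reliabilities in $[0,1]$ the density is at most $d+2$, which forces $\mathrm{Var}(s)\ge1/(12(d+2)^2)$. In the other direction, the covariance is at most
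$$(d+2)\int_0^2s^2(1-s/2)^{d-2}ds=\frac{16(d+2)}{(d-1)d(d+1)}\le\frac{43}{d^2}.\qquad\square$$

**Definition 3.1 (Potential)** Let $\nu$ be a positive stationary measure of $K$. The potential is $\varphi(v)=\log(\nu(v)a_v)$. It is determined up to an additive constant. Its oscillation is $\mathrm{osc}\,\varphi=\max\varphi-\min\varphi$.

The stationary flux along $e=vw$ is
$$J(v,w)=\nu(v)K(v,w)=\exp(\varphi(v))\,q_e(1-y_e\tau_{v,e}).\tag{3}$$
Define the *force* on the link by
$$F_{vw}=\log\frac{1-y_e\tau_{w,e}}{1-y_e\tau_{v,e}} .$$
If a function $\varphi$ satisfies
$$\varphi(v)-\varphi(w)=F_{vw}\quad\text{on every link},\tag{4}$$
then the fluxes (3) are symmetric, and so $\varphi$ is the potential. For a general profile, (4) need not have a solution.

Nominal links have zero force. Lemma 3.1 gives $|F_{vw}|\le2\delta|\tau_{v,e}-\tau_{w,e}|$, and
$$|F_{vw}|\le\log 6,\qquad |F_{vw}|\le\frac{C\delta}{\min(d_v,d_w)},\qquad |F_{vw}|\le\frac{C\delta^2}{d}\ \text{ if }d_v=d_w=d.\tag{5}$$

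We also need a lower bound. Adding links of reliability zero changes neither $a_v$ nor $\tau_{v,e}$. Suppose that, after such additions at $v$, the other links at $v$ can be paired with the other links at $w$ so that each link at $w$ is at least as reliable as its partner. If the total excess reliability is $x$, then (2) gives
$$\tau_{v,e}-\tau_{w,e}\ge\frac{x}{12(d_w+2)^2},\qquad\text{and}\qquad F_{vw}\ge\frac{\delta x}{12(d_w+2)^2}\ \text{ if }y_e=\delta .\tag{6}$$

The next two lemmas relate the potential to the random algorithm.

**Lemma 3.2** *For every profile, $\log T\le2\,\mathrm{osc}\,\varphi+C\log N$.*

The proof is given in the appendix.

**Lemma 3.3 (Barrier)** *Let $A\subset S\subset V$ with $|A|\ge N/2$, and let $b\notin S$. Suppose that $\varphi\le m$ at both ends of every link leaving $S$, and that $\varphi\ge m+H$ on $A\cup\{b\}$. Then $T\ge\exp(H)/(8N^2)$.*

**Proof.** Normalize so that $m=0$. By (3), the total flux across the cut in both directions is at most $2N^2$. Consequently, for the Markov chain $K$,
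$$\sum_v\nu(v)\,\mathrm{Prob}_v\{\text{the cut is crossed within }k\text{ steps}\}\le2kN^2 .$$
Since $\nu\ge\exp(H)$ on $A\cup\{b\}$, the random variable
$$X=\sum_{v\in A}\Pi_k(v,V\setminus S)+\Pi_k(b,S)$$
has mean at most $2kN^2\exp(-H)$.

Take $\xi=1$ on $A$ and $\xi=-1/2$ elsewhere. Its average is at least $1/4$. The entries of $\Pi_k^\top\xi$ outside $S$ sum to at most $X-1/2$. By Markov's inequality, they are all positive with probability at most $4kN^2\exp(-H)$. $\square$

**Corollary 3.1** *If $\delta=0$, or if $G$ is a ring, then $T^*(G)\le N^C$.*

**Proof.** If $\delta=0$, a constant function solves (4). On a ring, $K(v,w)=q_e\,h(q_{e'})$, where $e=vw$, the link $e'$ is the other link at $v$, and $h(x)=1/2-x/6$. The measure $\nu(v)=1/(h(q_e)h(q_{e'}))$ satisfies detailed balance, so $\mathrm{osc}\,\varphi\le C$. Lemma 3.2 applies in both cases. $\square$

## 4 Slow Consensus on a Given Network

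We now fix the network and choose only the loss rates. In this section all constants may depend on an upper bound $\Delta\ge2$ for the degrees.

Call a link *level* if its endpoints have equal degree, and *mixed* otherwise. A *junction* is a sensor with at least three level links. A level link is *neutral* if neither endpoint is a junction. We use two path distances:

- In $\mathrm{dist}_1$, level links have length zero and all other links have length one.
- In $\mathrm{dist}_2$, neutral links have length zero and all other links have length one.

Let $D_1$ and $D_2$ be the corresponding diameters.

**Theorem 4.1** *Every connected network with degrees at most $\Delta$ satisfies*
$$\log T^*(G)\ge c\max\{\delta D_1,\ \delta^2D_2\}-C\log N ,$$
*where $c$ and $C$ depend only on $\Delta$. In particular, if $G$ is $d$-regular with $3\le d\le\Delta$, then*
$$\log T^*(G)\ge c\,\delta^2\,\mathrm{diam}(G)-C\log N .$$

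All links of a ring are neutral, so Corollary 3.1 shows that $D_2$ cannot be replaced by the ordinary diameter in general. The theorem follows from the next lemma, which says that any slowly varying potential can be produced by losses.

**Lemma 4.1** *Let $i\in\{1,2\}$. There are constants $c_i,C>0$, depending only on $\Delta$, with the following property. For every $g:V\to\mathbb R$ that is 1-Lipschitz for $\mathrm{dist}_i$, there is a profile whose potential can be normalized to satisfy $|\varphi-c_i\delta^ig|\le C$.*

**Proof.** Assume $\delta>0$, and put $\alpha=\alpha_0\delta$ for a small constant $\alpha_0$ to be chosen last. We prescribe $\varphi$ and solve (4) exactly for $y$.

Let $\tau_d$ and $\sigma_d$ be the values at $y=0$ of $\tau_{v,e}$ and $\partial\tau_{v,e}/\partial y_{e'}$, where $d_v=d$ and $e'\ne e$. By (2), $c\le\sigma_d\le C$ for $2\le d\le\Delta$. By (6), $|\tau_d-\tau_{d'}|\ge c$ for distinct $d,d'\le\Delta$.

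Each $\tau_{v,e}$ is a ratio of polynomials in $y$ with bounded coefficients and with denominator at least $1/(\Delta+2)$. The following expansions are therefore uniform in $p$. On a mixed link $e=vw$,
$$F_{vw}=y_e(\tau_{d_v}-\tau_{d_w})\big(1+O(\|y\|_\infty)\big).\tag{7}$$
On a level link with endpoints of degree $d\ge2$, the numbers $\tau_{v,e}$ and $\tau_{w,e}$ agree when all adjacent links are nominal, whatever the value of $y_e$. Hence
$$F_{vw}=\sigma_dy_e\Big(\sum_{e'\ni v,\ e'\neq e}y_{e'}-\sum_{e'\ni w,\ e'\neq e}y_{e'}+O\Big(\|y\|_\infty\sum_{e'\sim e}|y_{e'}|\Big)\Big),\tag{8}$$
where $e'\sim e$ ranges over the other links sharing an endpoint with $e$.

In both cases of the lemma, on a mixed link we set
$$y_e=t_e\,\frac{\varphi(v)-\varphi(w)}{\tau_{d_v}-\tau_{d_w}}\tag{9}$$
with an unknown $t_e$. If $\varphi(v)=\varphi(w)$, then $y_e=0$ and (4) already holds, so we omit that unknown.

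*The case $i=1$.* Take $\varphi=\alpha g$ and make all level links nominal. Then (4) holds on those links. For $t_e\in[1/2,3/2]$ we have $\|y\|_\infty\le C\alpha\le\delta$. By (7), the remaining equations have the form $t_e=1+R_e(t)$, with $R$ continuous and $\|R\|_\infty\le C\alpha$. Brouwer's fixed point theorem gives a solution when $\alpha_0$ is small.

*The case $i=2$.* By (8), a level link can carry a force only if the losses around its endpoints differ. We create such differences on a bounded number of well-separated scales.

*Step 1: ranks.* Let $\mathrm{dist}_=$ be graph distance in the subgraph of level links. Choose a maximal set of junctions at pairwise $\mathrm{dist}_=$ at least 3, and call them *seeds*. Every junction is within distance 2 of a seed. Color the seeds with $0,\dots,\chi-1$, where $\chi=\Delta^6$, so that seeds within distance 5 have different colors. Define the rank of a sensor by
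$$r(v)=\min\Big\{3\chi,\ \min_{\text{seeds }s}\big(\chi\,\mathrm{dist}_=(v,s)+\mathrm{color}(s)\big)\Big\}.$$
If $r(v)<3\chi$, the minimizing seed is unique and lies within distance 2 of $v$. Denote it by $s(v)$. If $r(v)=3\chi$, put $s(v)=v$. The construction has the following properties.

1. Ranks change by at most $\chi$ along a level link. The sensors of rank below $\chi$ are exactly the seeds.
2. A non-seed $v$ with $r(v)<3\chi$ has a level link to a sensor of rank $r(v)-\chi$.
3. If a level link joins a seed $v$ to $w$, then $r(w)=r(v)+\chi$, and no level link joins $w$ to another seed.
4. If the endpoints of a level link have equal rank, then either they have the same seed, or both have rank $3\chi$ and the link is neutral.

Put $h(v)=r(v)$ for seeds and $h(v)=r(v)-\chi$ for other sensors. For a small constant $\lambda$, prescribe
$$\varphi(v)=\alpha^2\Big(\lambda^{r(v)+h(v)}+\lambda^{6\chi}g(s(v))\Big).\tag{10}$$

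Make every level link with equal ranks nominal. By property 4, equation (4) holds there. On a level link $e=vw$ with $r(v)<r(w)$, set
$$y_e=\alpha\,\sigma_{d_v}^{-1/2}\lambda^{r(v)}t_e ,$$
and call $r(v)$ the rank of $e$. On mixed links use (9), which gives $y_e=O(\alpha^2)$ for bounded $t$.

*Step 2: the leading equations.* Fix a level link $e=vw$ with $r(v)<r(w)$. Let $P_e$ be the set of other level links at $v$ that have rank $h(v)$. If $v$ is a seed, these are all its other level links. Otherwise they are its level links to sensors of rank $r(v)-\chi$. In both cases $P_e$ is nonempty.

Every further link adjacent to $e$ is nominal, mixed, or of rank greater than $h(v)$. At $v$ this follows from property 1. At $w$ it follows from property 3 if $v$ is a seed, and from $r(w)-\chi>h(v)$ otherwise. Since $h(v)\le2\chi$, equation (8) gives, for bounded $t$,
$$F_{vw}=\alpha^2\lambda^{r(v)+h(v)}\Big(t_e\sum_{e'\in P_e}t_{e'}+O(\lambda+\alpha\lambda^{-2\chi})\Big).$$
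Moreover $r(v)+h(v)<r(w)+h(w)\le5\chi$, where property 3 is used if $v$ is a seed. Also $|g(s(v))-g(s(w))|\le5$. Therefore
$$\varphi(v)-\varphi(w)=\alpha^2\lambda^{r(v)+h(v)}(1+O(\lambda)).$$

Define $\Theta_e(t)=t_e\sum_{e'\in P_e}t_{e'}$ on these links, and $\Theta_e(t)=t_e$ on mixed links. The system (4) becomes
$$\Theta(t)=\mathbf 1+R(t),\qquad \|R(t)\|_\infty\le C(\lambda+\alpha\lambda^{-2\chi}),\tag{11}$$
where $R$ is continuous and $C$ depends only on $\Delta$ and the bound on $t$.

*Step 3: solving the equations.* We construct a continuous right inverse $\Gamma$ of $\Theta$ on a cube $Q$ of half-width $\eta\le1/2$ about $\mathbf 1$.

At a seed with $j$ level links, the corresponding coordinates of $\Theta$ involve only those $j$ links. They all equal one at $t_e=(j-1)^{-1/2}$, where the Jacobian is
$$(j-1)^{-1/2}\big((j-2)I+\mathbf 1\mathbf 1^\top\big).$$
This matrix is invertible because $j\ge3$. The inverse function theorem defines $\Gamma$ on these links, with $\eta$ depending only on $\Delta$.

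On the other level links, solve $\Theta_e(t)=x_e$ in order of rank by $t_e=x_e/\sum_{e'\in P_e}t_{e'}$. This recursion has depth at most two. On mixed links take $t_e=x_e$. All coordinates of $\Gamma$ lie in $[1/C,C]$, independently of $\lambda$ and $\alpha$.

Choose $\lambda$ and then $\alpha_0$ so small that $\|y\|_\infty\le\delta$ and $\|R\|_\infty\le\eta$ on $\Gamma(Q)$. The map $x\mapsto\mathbf 1+R(\Gamma(x))$ then sends $Q$ into itself. Any fixed point $x$, which exists by Brouwer's theorem, gives a solution $t=\Gamma(x)$ of (11). Thus (10) is the potential of a profile, and the lemma holds with $c_2=\alpha_0^2\lambda^{6\chi}$. $\square$

**Proof of Theorem 4.1.** Fix $i$ and let $\rho=\lfloor D_i/4\rfloor$. We may assume $\rho\ge1$. The open $\mathrm{dist}_i$-balls of radius $2\rho$ about two sensors at distance $D_i$ are disjoint. One of them, centered at $b$ say, has at most $N/2$ sensors. Apply Lemma 4.1 to
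$$g(v)=\min\{\rho,\ |\mathrm{dist}_i(v,b)-\rho|\}.$$
Take $S=\{v:\mathrm{dist}_i(v,b)>\rho\}$ and $A=\{v:\mathrm{dist}_i(v,b)\ge2\rho\}$. Then $g\le1$ at both ends of every link leaving $S$, and $g=\rho$ on $A\cup\{b\}$. Lemma 3.3 applies with $H=c_i\delta^i(\rho-1)-C$. $\square$

## 5 Worst-Case Delay

Upper bounds must also cover profiles for which (4) has no solution. We use the fact that stationary flux balances across every cut. By Corollary 3.1 we may assume $\delta>0$.

Choose numbers $\varepsilon_e\in(0,2]$ with $|F_{vw}|\le\varepsilon_e$ for $e=vw$. Call $e$ *short* if $|\varphi(v)-\varphi(w)|\le2\varepsilon_e$. Let $S_t=\{v:\varphi(v)\le t\}$, and let $\partial S$ denote the set of links leaving $S$.

**Lemma 5.1** *For every $t$,*
$$\sum_{e\in\partial S_t}\varepsilon_e\le101\sum_{e\in\partial S_t,\ e\text{ short}}\varepsilon_e .$$

**Proof.** Normalize so that $t=0$, and let $e=vw$ with $\varphi(v)>0\ge\varphi(w)$. By (3),
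$$J(v,w)-J(w,v)=q_e(1-y_e\tau_{v,e})\big[\exp(\varphi(v))-\exp(\varphi(w)+F_{vw})\big].$$
The factor before the bracket lies in $[1/4,3]$. The expression is therefore always at least $-3(\exp(\varepsilon_e)-1)\ge-10\varepsilon_e$. If $e$ is not short, it is at least $\frac14(1-\exp(-\varepsilon_e))\ge\varepsilon_e/10$. These net fluxes sum to zero over the cut. $\square$

### 5.1 Networks of Given Degree

**Theorem 5.1** *Let $G$ have $N$ sensors.*

*(a) If $G$ has minimum degree at least $d$, then $\log T^*(G)\le C(\delta N/d^2+\log N)$.*

*(b) If $G$ is $d$-regular, then $\log T^*(G)\le C(\delta^2N/d^2+\log N)$.*

*Conversely, let $N\ge40d$. Some network with at most $N$ sensors and minimum degree at least $d$ has $\log T^*\ge c\,\delta N/d^2-C\log N$. If $d\ge3$, some $d$-regular network with at most $N$ sensors has $\log T^*\ge c\,\delta^2N/d^2-C\log N$.*

**Proof.** By (5), we can give all $\varepsilon_e$ a common value $\varepsilon$, with $\varepsilon\le C\delta/d$ in (a) and $\varepsilon\le C\delta^2/d$ in (b). Let $n_j$ count the sensors with potential in the window $(2\varepsilon(j-1),2\varepsilon j]$.

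A short link of $\partial S_{2\varepsilon j}$ joins windows $j$ and $j+1$. Lemma 5.1 thus gives $|\partial S_{2\varepsilon j}|\le101n_jn_{j+1}$. Since $G$ is connected, the nonempty windows are consecutive. Summing the degrees in window $j$ gives
$$dn_j\le n_j^2+101n_j(n_{j-1}+n_{j+1}).$$
Divide by $n_j$ and sum over the nonempty windows. There are at most $203N/d$ of them, so $\mathrm{osc}\,\varphi\le406\,\varepsilon N/d$. Lemma 3.2 gives (a) and (b).

For the converse we use blocks with two ports, each port having one nominal link to the outside. Links not mentioned below are nominal.

*Irregular block.* Join cliques of sizes $d+1$ and $2d+1$ by one link with $y_e=\delta$. Choose a port in each clique, away from this link. The ends of the link have degrees $d+1$ and $2d+1$. By (6) with $x\ge d/2$, its force has size $\kappa\ge\delta/(600d)$.

*Regular block.* Delete one link from a clique of size $d+1$, and use its ends as ports. Put $y_e=\delta$ on the $d-1$ internal links at one port. By symmetry these links all have the same force. By (6) with $x=(d-2)\delta$, it has size $\kappa\ge\delta^2/(100d)$.

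In either block, (4) has a solution in which the potentials of the ports differ by $\kappa$. Reversing the block reverses the sign of this difference.

Let $n=\lfloor N/(40d)\rfloor$ and join $8n$ blocks of one type in a ring. Orient the first $4n$ blocks in four runs of $n$, so that the potential falls, rises, falls and rises. Make all links of the other $4n$ blocks nominal. The changes sum to zero, so (4) has a solution on the whole ring.

Cut the two links between blocks at the bottoms of the valleys. Take $A$ to be the sensors of the nominal blocks and $b$ a port at the peak between the valleys. Lemma 3.3 applies with $H=n\kappa$. $\square$

**Remark 5.1** For fixed $\delta>0$, a minimum degree of order $\sqrt{N/\log N}$ guarantees polynomial delay, and no smaller order does.

### 5.2 The Square Grid

**Theorem 5.2** *For the $L\times L$ grid with $L\ge5$, with or without periodic boundary,*
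$$c\,\delta^2L-C\log L\le\log T^*\le C(\delta^2L+\log L).$$

**Proof.** Only links along the border can be neutral. Hence $D_2\ge L/2-1$, and Theorem 4.1 gives the lower bound.

For the upper bound, we first claim that a set $S$ with $|S|\le N/2$ meets at most $2|\partial S|$ rows. If no row lies entirely in $S$, each row meeting $S$ contains a link of $\partial S$. If some row lies in $S$, then at least $L/2$ columns meet both $S$ and its complement, so $|\partial S|\ge L/2$. This proves the claim, and the same bound holds for columns.

It follows that $|S|\le4|\partial S|^2$ and that $S$ has at most $8|\partial S|$ border sensors. A mixed link touching $S$ either belongs to $\partial S$ or has a border endpoint in $S$. Thus
$$|\partial S|\ge\tfrac12\sqrt{|S|},\qquad|\partial S|\ge\tfrac1{25}\,\#\{\text{mixed links touching }S\}.\tag{12}$$

By (5), we can take $\varepsilon_e$ of order $\delta^2$ on level links and of order $\delta$ on mixed links. Let $n_1(t)$ and $n_2(t)$ count the short level links and the short mixed links in $\partial S_t$. When the cut is nonempty, Lemma 5.1 gives
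$$1\le C\,\frac{n_1(t)+\delta^{-1}n_2(t)}{|\partial S_t|}.\tag{13}$$
We integrate (13) over the values of $t$ with $1\le|S_t|\le N/2$.

Order the sensors by potential. A short level link whose lower end is the $j$th sensor is cut for a range of $t$ of length at most $C\delta^2$. Throughout this range, $|\partial S_t|\ge\sqrt j/2$ by (12). There are at most four such links for each $j$.

Next order the mixed links by the potential of their lower ends. If the $j$th is short, it is cut for a range of length at most $C\delta$. Throughout this range, $|\partial S_t|\ge j/25$.

The values of $t$ under consideration therefore have total length at most
$$C\sum_{j\le N}\frac{\delta^2}{\sqrt j}+C\sum_{j\le2N}\frac1j\le C(\delta^2L+\log L).$$
The values with $N/2<|S_t|<N$ are treated in the same way, using complements and the reverse order. Hence $\mathrm{osc}\,\varphi\le C(\delta^2L+\log L)$, and Lemma 3.2 completes the proof. $\square$

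## 6 Randomly Drawn Loss Rates

Superpolynomial delay can occur without any design of the rates. Let $G_n$ be an open chain of $n$ copies of the regular block of Section 5.1 with $d=3$, so that $N=4n$. Give each link the loss rate $p$ or $p+\delta$ by an independent fair coin toss, made once before the algorithm starts. The potential then behaves as in Sinai's random walk in a random environment [14].

**Theorem 6.1** *Fix $p$ and $\delta>0$. For every $\eta>0$ there are constants $c,C>0$, depending on $p,\delta,\eta$, such that for all large $n$,*
$$\mathrm{Prob}\{c\sqrt N\le\log T\le C\sqrt N\}\ge1-\eta .$$

**Proof.** The link between blocks $j$ and $j+1$ is a bridge, so it carries the same stationary flux $J_j$ in both directions. Hence the restriction of $\nu$ to a block is stationary for the chain in which moves out of the block are suppressed. It follows that $X_j=\log(J_j/J_{j-1})$ depends only on the rates in block $j$ and on its two bridges.

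The sequence $(X_j)$ is bounded, stationary and 1-dependent. Reflecting a block shows that $\mathbb EX_j=0$. Given the rates of all bridges, the $X_j$ are independent. If both bridges of block $j$ are nominal, then $X_j$ takes each of the values $\pm\kappa$ of Section 5.1 with probability at least $2^{-5}$. So the variance of the partial sums grows at least linearly.

The invariance principle for bounded stationary finitely dependent sequences [3, Theorem 20.1] now applies. It states that the partial sums, scaled by $\sqrt n$, converge in law in the uniform norm to a nondegenerate Brownian motion $W$ on $[0,1]$. Within each block, $\varphi$ differs by $O(1)$ from the logarithm of the flux on an adjacent bridge. Thus $\mathrm{osc}\,\varphi/\sqrt n$ is tight, and Lemma 3.2 gives the upper bound.

Almost surely, $W$ has a unique minimizer and has a strict local maximum in every interval. Choose such a local maximum $t_2$ close enough to the minimizer, with nearby times $t_1<t_2<t_3$. Then for some $h>0$, the inequality
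$$W(t)>\max\{W(t_1),W(t_3)\}+h$$
holds at $t=t_2$ and on an open set of measure greater than $3/4$ outside $[t_1,t_3]$.

For a sufficiently small deterministic $h$, such times exist with probability at least $1-\eta/4$. For large $n$, the same configuration occurs for the rescaled potential, with $h/2$ in place of $h$, with probability at least $1-\eta/2$. Cut the bridges corresponding to $t_1$ and $t_3$, and place $b$ at $t_2$. Lemma 3.3 applies with $H=h\sqrt n/2$. $\square$

## 7 Conclusion

The almost sure convergence theorem of [12] cannot be strengthened to a polynomial bound on the delay, even for independent reciprocal losses of arbitrarily small fixed probability on a square grid. For rates at most $1/2$, the order of the exponent depends on the spread of the rates and not on their nominal value. Simulations with a common loss rate therefore cannot reveal the effect.

The effect comes from dividing by the number of functioning links. Suppose instead that each sensor sends the fixed share $1/(\Delta+1)$ on each functioning link and keeps the rest, where $\Delta$ is the maximum degree. Then $K$ is symmetric, and the argument in the appendix gives polynomial delay for every profile.

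Our bounds concern worst-case data and large networks. The constants in the lower bounds are small, and we make no claim about networks of a few hundred sensors. Matching upper and lower bounds for each individual network remain open.

## 8 Appendix

### Proof of Lemma 3.2

Normalize $\nu$ to be a probability vector, and put $R=\exp(\mathrm{osc}\,\varphi)$. By Lemma 3.1, $\nu_{\min}\ge1/(N(N+1)R)$. Also $K(v,v)\ge1/N$, and $K(v,w)\ge1/(2N)$ on every link.

*Meeting of independent walks.* In a finite irreducible chain with transition matrix $P$ and stationary law $\mu$, a transition $x\to x'$ has mean recurrence time $1/(\mu(x)P(x,x'))$. This quantity bounds the mean time to reach $x'$ from $x$.

Apply this fact to two independent copies of $K$, moving one along a path toward the other while the other stays put. They meet in mean time at most $2N^3/\nu_{\min}^2$.

*Meeting under the same losses.* Now let two walks use the same matrices $B_1,B_2,\dots$. Given these matrices, they move independently until they meet and together afterwards. After averaging over the losses, the pair is a Markov chain.

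While the walks are at distinct nonadjacent sensors, they use disjoint sets of links, so they move as independent copies of $K$. When adjacent, they meet in the next step with probability at least $1/(2N^2)$. Their mean meeting time from any starting pair is thus at most an integer $M\le N^CR^2$. Markov's inequality on successive intervals of length $2M$, together with the coupling inequality, gives
$$\mathbb E\max_w|\Pi_k(v,w)-\Pi_k(v',w)|\le2^{-\lfloor k/(2M)\rfloor}.\tag{14}$$

*A lower bound on the entries.* Fix a path for each ordered pair of sensors. A token that waits for the next link of its path to function advances with probability at least $1/2$ per round. By Hoeffding's inequality, it fails to arrive within $8N$ rounds with probability at most $\exp(-9N/4)$.

Every nonzero entry of $B_k$, including every diagonal entry, is at least $1/N$. A union bound shows that, with probability at least $3/4$, all entries of the product of the last $8N$ matrices are at least $\beta=N^{-8N}$. Multiplication on the left by a stochastic matrix preserves this bound. It therefore holds for $\Pi_k$, with the same probability, for each $k\ge8N$.

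*Consensus.* By (14), there is a $k$ with $8N\le k\le CMN\log N$ such that, with probability at least $3/4$, any two rows of $\Pi_k$ differ entrywise by less than $\beta/4$. With probability at least $1/2$ both events occur. In that case, for any fixed $v_0$, every $\xi$ as in Definition 2.1 and every $w$,
$$\sum_v\xi_v\Pi_k(v,w)>\Big(\sum_v\xi_v\Big)\Pi_k(v_0,w)-\frac{N\beta}4\ge0 .$$
Hence $T\le N^CR^2$. $\square$
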